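# Nearly depth-free generalization bounds for deep convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the generalization error of convolutional networks whose layers lie within total operator-norm distance $\beta$ of their initial values. For $L$ layers with $p$ parameters each, and with $\beta$ and the Lipschitz constant of the loss held fixed, the bound of Long and Sedghi (2020) is of order $\sqrt{Lp/n}$. Under the same assumptions we prove $\sqrt{(p+\log L)/n}$. This is one case of a bound that holds for every $\beta$ and is never worse than theirs by more than a constant factor. For general Lipschitz losses, a lower bound for ReLU networks matches it up to a constant when $\beta=O(1)$ or $\beta\ge 2\log_2 L$, and up to a factor $O(\beta)$ in between. We also remove a factor of up to $\sqrt L$ from the spectrally normalized bound of Bartlett, Foster and Telgarsky (2017).

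## 1 Introduction

Many analyses of deep learning measure the complexity of a trained network by how far its weights have moved from their initial values (Dziugaite and Roy, 2017; Bartlett et al., 2017). For convolutional networks, Long and Sedghi (2020) used the sum $\beta$, over layers, of the operator-norm distances. They showed that the loss is a $B$-Lipschitz function of the rescaled parameters, where $B=\lambda\beta e^\beta$ for a $\lambda$-Lipschitz loss. Covering the parameter space then bounds the generalization gap by a constant times $\sqrt{W\log(1+B^2)/n}$, where $W$ is the number of parameters and $n$ is the number of examples.

That argument charges in full for every layer, although the layers share one budget $\beta$. In this paper, we show that for $L$ layers of equal size, $W\log(1+B^2)$ can be replaced by
$$
W\log\Big(1+\frac{B^2}{L}\Big)+B^2\log\Big(1+\frac{L}{1+B^2}\Big).
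$$
For fixed $B$ and fixed layer size, the sample complexity is therefore logarithmic in the depth instead of linear. We improve their relative-error bound in the same way. The gain is largest when $B^2$ is small compared with $L$. It disappears when $B\ge L$, and our lower bound shows that for large $\beta$ their additive bound already had the right order.

The main tool is an inequality for Gaussian averages. It says that applying a $p$-dimensional family of linear contractions to a subset of the unit ball *adds* $O(\sqrt p)$ to its Gaussian width, with no multiplicative loss. It can thus be iterated through any number of layers.

**Related previous work.** Bartlett et al. (2017) and Neyshabur et al. (2018) proved spectrally normalized bounds. Ledent et al. (2021) and Graf et al. (2022) gave bounds of this kind that account for weight sharing, and the latter also gave a parameter-counting bound. These analyses add the errors of the layers by the triangle inequality, and in our setting they grow at least like $\sqrt L$. Golowich et al. (2018) obtained depth independence when a product of Frobenius norms is bounded. Shamir (2026) proved a width-independent bound under Frobenius and operator-norm constraints. His sample complexity is at least linear in the depth and does not use a reference network.

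Depth-independent bounds are known for residual networks (E et al., 2019; Yun et al., 2019; Marion, 2023; Huang et al., 2026). They use an identity path that bypasses the nonlinearities. Here the initial network is arbitrary, and the signal passes through every nonlinearity.

**Related techniques.** The closest antecedent of our Gaussian inequality is the chain rule of Maurer (2014). It allows nonlinear maps, but multiplies the width by a constant at each use. The lower bound uses a Lipschitz function to decode well-separated outputs, an idea of Daniely and Granot (2022) and Magen and Shamir (2023). Theorem 3.2 combines the Maurey sparsification of Bartlett et al. (2017) with unbiased layerwise compression. Such compression was used by Daniely and Granot (2019) and by Shamir (2026), who also accumulates its errors in mean square.

**Notation.** We write $\mathrm{op}(K)$ for the matrix of the convolution with kernel $K$, and $\|\cdot\|_2$ for the operator norm. The Euclidean norm of a vector or flattened tensor is $\|\cdot\|$. For a loss $\ell$, let $\ell_f(x,y)=\ell(f(x),y)$. Averages over a distribution $P$ and a sample $S$ are $\mathbb E_P$ and $\mathbb E_S$. The letter $\xi$ denotes a standard Gaussian vector of the appropriate dimension. Absolute constants are denoted by $C$, and $u\lesssim v$ means $u\le Cv$.

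## 2 Bounds for the basic setting

We begin with the basic setting of Long and Sedghi (2020).

### 2.1 The setting and the bounds

Inputs $x\in\mathbb R^{d\times d\times c}$ satisfy $\|x\|\le1$. There are $L$ zero-padded convolutional layers, with kernels $K^{(i)}\in\mathbb R^{k\times k\times c\times c}$. Each is followed by a $1$-Lipschitz activation that fixes $0$. The output is the inner product of the last feature map with a fixed unit vector. Put $p=k^2c^2$ and $W=Lp$.

Fix initial kernels with $\|\mathrm{op}(K_0^{(i)})\|_2=1$. Let $F_\beta$ consist of the functions computed by networks with
$$
\sum_{i=1}^L\|\mathrm{op}(K^{(i)})-\mathrm{op}(K_0^{(i)})\|_2\le\beta .
$$
The loss takes values in $[0,1]$ and is $\lambda$-Lipschitz in its first argument. Define
$$
D(B)=W\log\Big(1+\frac{pB^2}{W}\Big)+B^2\log\Big(1+\frac{L}{1+B^2}\Big).
$$

**Theorem 2.1 (Basic bounds).** *For each $\eta>0$ there is a $C_\eta$ with the following property. Let $\beta,\lambda>0$, $\delta\in(0,1)$ and $B=\lambda\beta e^\beta$. Let $S$ consist of $n$ independent draws from any distribution $P$. With probability at least $1-\delta$, every $f\in F_\beta$ satisfies*
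$$
\mathbb E_P[\ell_f]\le(1+\eta)\mathbb E_S[\ell_f]+\frac{C_\eta}{n}\left(W\log\Big(1+\frac{B\sqrt{n(p+\log L)}}{W}\Big)+\log\frac2\delta\right) \tag{1}
$$
*and*
$$
\mathbb E_P[\ell_f]\le\mathbb E_S[\ell_f]+C\sqrt{\frac{D(B)+\log(2/\delta)}{n}} . \tag{2}
$$
*In particular,*
$$
\mathbb E_P[\ell_f]\le\mathbb E_S[\ell_f]+C\left(B\sqrt{\frac{p+\log L}{n}}+\sqrt{\frac{\log(2/\delta)}{n}}\right). \tag{3}
$$

### 2.2 Tools

For a class $G$ of real functions and independent uniform signs $\sigma_t$, let
$$
\mathfrak R_n(G)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{g\in G}\frac1n\sum_{t=1}^n\sigma_tg(z_t).
$$
Our classes depend continuously on finitely many parameters. Their suprema are therefore measurable, and it suffices to bound $\mathfrak R_n$ on finite subclasses.

The next two lemmas collect known results.

**Lemma 2.2.** *Let $G$ be a class of functions into $[0,1]$.*

*(a) With probability at least $1-\delta$, all $g\in G$ satisfy $\mathbb E_P[g]\le\mathbb E_S[g]+2\mathfrak R_n(G)+\sqrt{\log(1/\delta)/(2n)}$. Also, $\mathbb E\sup_g(\mathbb E_P[g]-\mathbb E_S[g])\le2\mathfrak R_n(G)$.*

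*(b) With probability at least $1-\delta$, all $g\in G$ satisfy $\mathbb E_P[g]\le(1+\eta)\mathbb E_S[g]+C_\eta(\mathfrak R_n(G)+\log(1/\delta)/n)$.*

*(c) If $G=G_1\cup\dots\cup G_N$, and every member of $G$ is uniformly within $\mu$ of one function $g_0$, then $\mathfrak R_n(G)\le\max_j\mathfrak R_n(G_j)+\mu\sqrt{2\log(N)/n}$.*

Part (a) is Theorem 3.3 of Mohri et al. (2018) and its proof. Part (b) is Theorem 3.3 of Bartlett et al. (2005), with the variance bound $\mathrm{Var}(g)\le\mathbb E_P[g]$ and the constant sub-root function $\mathfrak R_n(G)$. For (c), subtract $g_0$. By the bounded differences inequality, the supremum over each $G_j$ is then subgaussian about its mean with variance factor $\mu^2/n$. The maximal inequality for $N$ subgaussian variables gives the claim.

**Lemma 2.3.**

*(a) (Sudakov–Fernique.) Let $T$ be finite, and suppose $\|v_\theta-v_{\theta'}\|\le\|h_\theta-h_{\theta'}\|$ for all $\theta,\theta'\in T$. Then, for any real numbers $u_\theta$,*
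$$
\mathbb E\max_\theta[\langle\xi,v_\theta\rangle-u_\theta]\le\mathbb E\max_\theta[\langle\xi,h_\theta\rangle-u_\theta].
$$

*(b) (Concentration.) If $Z$ is an $R$-Lipschitz function of $\xi$, then $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2R^2/2}$ for all real $t$.*

*(c) (Dudley.) Suppose a process on a finite metric space $(T,\rho)$ satisfies $\mathbb Ee^{t(X_\theta-X_{\theta'})}\le e^{t^2\rho(\theta,\theta')^2/2}$ for all real $t$. Then $\mathbb E\max_\theta(X_\theta-X_{\theta_0})\lesssim\int_0^\infty\sqrt{\log\mathcal N(T,\rho,r)}\,dr$, where $\mathcal N$ is the covering number.*

See Adler and Taylor (2007, Theorem 2.2.3) and Boucheron et al. (2013, Theorem 5.5 and Corollary 13.2). We also use the standard volume bound: a subset of a ball of radius $\epsilon$ in a $p$-dimensional normed space has an $r$-cover by at most $(1+2\epsilon/r)^p$ of its own points.

The following is our main tool. It is proved in Appendix A.

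**Lemma 2.4.** *Let $\Phi(v)=\max_j[\langle v,h_j\rangle-u_j]$ be a maximum of finitely many affine functions, with $\|h_j\|\le R$. Let $\mathcal U$ be a finite set of matrices of operator norm at most $1$. Suppose $\mathcal U$ lies in an operator-norm ball of radius $\epsilon$ in a linear space of dimension at most $p$. Then, for an absolute constant $C_0$,*
$$
\mathbb E\max_{U\in\mathcal U}\Phi(U^\top\xi)\le\mathbb E\Phi(\xi)+C_0R\sqrt{\epsilon p}.
$$

### 2.3 Proof of Theorem 2.1

Write the network as
$$
h_0=x,\qquad h_i=\phi_i\big((A_i+\Delta_i)h_{i-1}\big),\qquad f_\Delta(x)=h_L. \tag{4}
$$
Besides the assumptions on the loss, we use only the following properties.

- $\|h_0\|\le1$, and each $\phi_i$ is $1$-Lipschitz in the Euclidean norm, with $\phi_i(0)=0$.
- Each $A_i$ is fixed, and $\|A_i\|_2\le a$ for some $a\ge1$.
- $\Delta_i$ lies in a linear space of dimension at most $p_i$, where $1\le p_i\le p$ and $W=\sum_ip_i$. Moreover, $\sum_i\|\Delta_i\|_2\le\beta$.
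- $B=\beta\Lambda$, where $\Lambda\ge\lambda(a+\beta/L)^L$.

In the basic setting they hold with $A_i=\mathrm{op}(K_0^{(i)})$, $a=1$ and $\Lambda=\lambda e^\beta$. The final inner product is absorbed into $\phi_L$.

Let $b_i=\|\Delta_i\|_2$ and $t_i=b_1+\dots+b_i$, with $t_0=0$. Write $\Delta_i=b_iU_i$, taking $U_i=0$ if $b_i=0$. All of these are functions of $\Delta$.

**Definition 2.5.** *For an integer $s\ge1$ and $\epsilon\in(0,1]$, an $(s,\epsilon)$-cell is a set $T$ of parameters $\Delta$ on which each $t_i$ varies by at most $\beta/s$, and each $U_i$ stays in an operator-norm ball of radius $\epsilon$. If $T$ is finite, a real function $u$ on $T$ controls a vector-valued function $H$ on $T$ when*
$$
\mathbb E\max_{\Delta\in T}[\langle\xi,H(\Delta)\rangle-u(\Delta)]\le0 .
$$

Fix $n$ examples. Let $H_i(\Delta)$ be the concatenation of their $n$ vectors $h_i$, divided by $\sqrt n$. The $H_i$ obey a recursion of the form (4), with block-diagonal matrices and rescaled nonlinearities. The listed properties are preserved, so we keep the same symbols.

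We first pass through one layer.

**Lemma 2.6.** *Let $T$ be a finite $(s,\epsilon)$-cell, let $\tau\ge0$, and put $\gamma=C_0\sqrt{\epsilon p}+\tau$. If $u$ controls $H_{i-1}$ and $\|H_{i-1}\|\le R$ on $T$, then $H_i$ is controlled by*
$$
u'=(a+b_i)u+R\Big(\gamma b_i+\frac{3\beta}{s}e^{-\tau^2/2}\Big).
$$

*Proof.* Define
$$
\Phi(v)=\max_{\Delta\in T}[\langle v,H_{i-1}(\Delta)\rangle-u(\Delta)],\qquad Z=\max_{\Delta\in T}\Phi(U_i(\Delta)^\top\xi),\qquad Y=Z-\mathbb EZ .
$$
By hypothesis $\mathbb E\Phi(\xi)\le0$. Hence Lemma 2.3(a) gives $\mathbb E\Phi(A_i^\top\xi/a)\le0$, and Lemma 2.4 gives $\mathbb EZ\le C_0R\sqrt{\epsilon p}$. Since $Z$ is an $R$-Lipschitz function of $\xi$, Lemma 2.3(b) gives
$$
\mathbb E(Y-\tau R)_+\le R\int_\tau^\infty e^{-t^2/2}\,dt\le\tfrac32Re^{-\tau^2/2}.
$$

For every $\Delta\in T$,
$$
\langle\xi,(A_i+\Delta_i)H_{i-1}\rangle-(a+b_i)u\le a\,\Phi(A_i^\top\xi/a)+b_iZ .
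$$
Let $\underline b=\min_Tb_i$. Since $b_i=t_i-t_{i-1}$, we have $0\le b_i-\underline b\le\min\{b_i,2\beta/s\}$. Therefore
$$
b_iZ=b_i\mathbb EZ+\underline bY+(b_i-\underline b)Y\le R\gamma b_i+\underline bY+\frac{2\beta}{s}(Y-\tau R)_+ .
$$
Combining the last two displays,
$$
\langle\xi,(A_i+\Delta_i)H_{i-1}\rangle-u'\le a\,\Phi(A_i^\top\xi/a)+\underline bY+\frac{2\beta}{s}(Y-\tau R)_+-\frac{3\beta R}{s}e^{-\tau^2/2}.
$$
The right side does not depend on $\Delta$, and its expectation is at most $0$. So $u'$ controls $(A_i+\Delta_i)H_{i-1}$. As $\phi_i$ is $1$-Lipschitz, Lemma 2.3(a) shows that $u'$ controls $H_i$. ∎

Next we pass through all the layers.

**Lemma 2.7.** *If $T$ is an $(s,\epsilon)$-cell and $s\ge\min\{\beta,L\}$, then*
$$
\mathfrak R_n(\{\ell_{f_\Delta}:\Delta\in T\})\lesssim B\sqrt{\frac{\epsilon p+\log(1+L/s)}{n}} .
$$

*Proof.* We may assume $T$ is finite. On $T$ we have $\|H_{i-1}\|\le R_i$, where $R_i=\max_T\prod_{j<i}(a+b_j)$. The zero function controls the constant $H_0$. By Lemma 2.6 and induction, $H_L$ is controlled by
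$$
u_L=\sum_{i=1}^LR_i\Big(\prod_{j>i}(a+b_j)\Big)\Big(\gamma b_i+\frac{3\beta}{s}e^{-\tau^2/2}\Big).
$$

Let $\Delta'\in T$ attain $R_i$. For any $\Delta\in T$,
$$
\sum_{j<i}b_j(\Delta')+\sum_{j>i}b_j(\Delta)\le t_{i-1}(\Delta)+\frac\beta s+t_L(\Delta)-t_i(\Delta)\le\beta+\frac\beta s .
$$
Also, $\beta/s\le\max\{1,\beta/L\}\le a+\beta/L$. Insert a factor $a\ge1$ in position $i$ and apply the AM–GM inequality:
$$
R_i\prod_{j>i}(a+b_j)\le\Big(a+\frac{\beta+\beta/s}{L}\Big)^L\le\Big(a+\frac\beta L\Big)^L\Big(1+\frac1L\Big)^L\le\frac{e\Lambda}{\lambda}.
$$
It follows that $\lambda u_L\le eB\big(\gamma+3(L/s)e^{-\tau^2/2}\big)$.

Choose $\tau^2=2\log(1+L/s)$. Then
$$
\frac Ls\,e^{-\tau^2/2}=\frac{L/s}{1+L/s}\le\min\{1,\log(1+L/s)\}\le\sqrt{\log(1+L/s)},
$$
and so
$$
\lambda\,\mathbb E\max_T\langle\xi,H_L\rangle\le\lambda\max_Tu_L\lesssim B\sqrt{\epsilon p+\log(1+L/s)}.
$$

The vector of the $n$ losses, divided by $\sqrt n$, is a $\lambda$-Lipschitz function of $H_L$. By Lemma 2.3(a), its Gaussian average obeys the same bound. Finally, write $\xi_t=\sigma_t|\xi_t|$. Jensen's inequality shows that a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. ∎

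It remains to divide the parameters into cells.

*Proof (of Theorem 2.1).* Let $G=\{\ell_{f_\Delta}\}$. Group the parameters according to the sequence $(\lfloor st_i/\beta\rfloor)_{i=1}^L$, which is nondecreasing with values in $\{0,\dots,s\}$. If $\epsilon<1$, also group them according to a nearest point to each $U_i$ in an $\epsilon$-cover of the unit ball. This produces $N$ cells of type $(s,\epsilon)$, where
$$
\log N\le\log\binom{L+s}{L}+\mathbf 1_{\epsilon<1}\,W\log\frac3\epsilon . \tag{5}
$$
We will use the entropy bound $\log\binom{L+s}{L}\le s\log(1+L/s)+L\log(1+s/L)$.

Every output has norm at most $\Lambda/\lambda$. Changing the layers one at a time, as in Long and Sedghi (2020), also gives
$$
\|f_\Delta(x)-f_0(x)\|\le\sum_ib_i\prod_{j\ne i}(a+b_j)\le B/\lambda .
$$
Thus every member of $G$ is uniformly within $2\mu$ of $\ell_{f_0}$, where $\mu=\min\{1,\Lambda,B\}$.

To prove (2), put $\rho=pB^2/W$, $\epsilon=\min\{1,1/\rho\}$ and $s=\lceil(B/\mu)^2\rceil$. Since $B/\mu=\max\{B,\beta,1\}$, we have
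$$
s\ge\beta,\qquad s\ge(1+B^2)/2,\qquad\mu^2s\le2B^2 .
$$
Lemmas 2.2(c) and 2.7 give
$$
n\,\mathfrak R_n(G)^2\lesssim B^2\epsilon p+B^2\log(1+L/s)+\mu^2\log\binom{L+s}{L}+\mathbf 1_{\rho>1}W\log(3\rho).
$$
The first term equals $W\min\{\rho,1\}$. It and the last term are each at most $2W\log(1+\rho)$. The second term is at most $2B^2\log(1+L/(1+B^2))$. By concavity of the logarithm and $\mu\le1$, the third is at most
$$
\mu^2s\log(1+L/s)+L\log(1+\mu^2s/L)\le2B^2\log(1+L/s)+W\log(1+2\rho),
$$
where we used $L\le W\le Lp$. Hence
$$
\mathfrak R_n(G)\lesssim\sqrt{D(B)/n}. \tag{6}
$$
Lemma 2.2(a) now gives (2). Since $D(B)\le B^2(p+\log(1+L))\le2B^2(p+\log L)$, we also get (3).

To prove (1), put $\rho=B\sqrt{n(p+\log L)}/W$ instead. If $\rho\le1$, then (6) gives $\mathfrak R_n(G)\lesssim W\rho/n\lesssim W\log(1+\rho)/n$, and Lemma 2.2(b) applies.

If $\rho>1$, take $\epsilon=\rho^{-2}$ and $s=\lceil L\rho^2\rceil$. By Lemma 2.7, each cell has Rademacher complexity at most a constant times
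$$
\frac B\rho\sqrt{\frac{p+1}{n}}\le\frac{\sqrt2\,W}{n}.
$$
By (5), $\log N\lesssim W\log(1+\rho)$. Apply Lemma 2.2(b) to each cell with failure probability $\delta/(2N)$, and allot the remaining $\delta/2$ to (2). ∎

### 2.4 Comparisons

Since $B^2/(1+B^2)\le\log(1+B^2)$ and $L\le W$, we always have $D(B)\le2W\log(1+B^2)$. Since $p+\log L\le W$, the first logarithm in (1) is at most $\log(1+B\sqrt{n/W})$. So Theorem 2.1 implies all three basic bounds of Long and Sedghi (2020), up to constants.

For a concrete case, take their example, in which the initial convolutions are the identity and the same number is added to every kernel entry. Let that number be $1/(k^2cL)$, so that $\beta\le1$. Fix $k,c,d$ and $\lambda$, and let $L$ grow. In any fixed norm, each layer has moved a distance $r_i$ of order $1/L$.

- The bound of Long and Sedghi (2020) and the parameter-counting bound of Graf et al. (2022) are at least of order $\sqrt{L/n}$.
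- The norm-based bounds of Bartlett et al. (2017), Ledent et al. (2021) and Graf et al. (2022) contain the factor $(\sum_ir_i^{2/3})^{3/2}$, which is of order $\sqrt L$.
- The product of Frobenius norms in Golowich et al. (2018) is exponential in $L$.
- The sample complexity in Shamir (2026) contains a sum of about $L$ terms, each at least $1$.

In contrast, (3) is of order $\sqrt{(\log L)/n}$.

## 3 More general bounds

We now allow pooling, fully connected layers and vector outputs.

### 3.1 The setting

Inputs satisfy $\|x\|\le\chi$. There are $L_c\ge0$ convolutional layers followed by $L_f\ge0$ fully connected layers, and $L=L_c+L_f$. Activations and pooling operations are $1$-Lipschitz and fix $0$. Layer $i$ has $p_i$ parameters, and we set $p=\max_ip_i$ and $W=\sum_ip_i$. Outputs and labels lie in $\mathbb R^m$. The loss takes values in $[0,M]$ and is $\lambda$-Lipschitz in its first argument, for the Euclidean norm.

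The initial operator matrix $A_i$ of each layer satisfies $\|A_i\|_2\le1+\nu$, where $\nu\ge0$. Let $\mathcal F_{\beta,\nu}$ consist of the functions computed by networks whose operator matrices $A_i+\Delta_i$ satisfy $\sum_i\|\Delta_i\|_2\le\beta$. This is the general setting of Long and Sedghi (2020).

**Theorem 3.1 (General bounds).** *Let $B=\chi\lambda\beta(1+\nu+\beta/L)^L/M$. With probability at least $1-\delta$, inequalities (1), (2) and (3) hold for all $f\in\mathcal F_{\beta,\nu}$, with $C_\eta$ and $C$ replaced by $MC_\eta$ and $MC$. Moreover,*
$$
\mathbb E\sup_{f\in\mathcal F_{\beta,\nu}}\big(\mathbb E_P[\ell_f]-\mathbb E_S[\ell_f]\big)\lesssim M\min\Big\{1,\,B,\,\sqrt{D(B)/n}\Big\}. \tag{7}
$$

### 3.2 Proof of Theorem 3.1

Let $\phi_i$ combine the activation and pooling of layer $i$. Replace $x$ by $x/\chi$, $\phi_i(v)$ by $\phi_i(\chi v)/\chi$, and $\ell(v,y)$ by $\ell(\chi v,y)/M$. This divides every loss by $M$. The properties listed in Section 2.3 now hold with $a=1+\nu$, and with $\chi\lambda/M$ in place of $\lambda$. That proves (1)–(3).

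For (7), the third term comes from (6) and Lemma 2.2(a). The second holds because every normalized loss is uniformly within $B$ of the loss of the initial network, whose expected gap is zero. The first is trivial. ∎

### 3.3 More comparisons

Spectrally normalized bounds use the operator norms of the trained layers, which may be smaller than $\|A_i\|_2+\|\Delta_i\|_2$. A factor of $\sqrt L$ can be saved in those bounds too.

Index a kernel $J$ by an offset $o$, an input channel $l$ and an output channel $j$. Following Graf et al. (2022), let $\|J\|_{2,1}=\sum_{o,j}\|J(o,\cdot,j)\|$. We write $\|\Delta_i\|_{2,1}$ for this norm of the change in kernel $i$. A fully connected layer is a convolution on one pixel, and in that case this is the norm used by Bartlett et al. (2017).

**Theorem 3.2.** *Take the setting of Section 3.1 with arbitrary initial weights. Let $(\|\cdot\|_*,q)$ be either $(\|\cdot\|_{2,1},\log(2W))$ or $(\|\cdot\|_2,\,p+\log L)$. Fix $a_1,\dots,a_L,\beta>0$ and $n\ge2$. With probability at least $1-\delta$, every network with $\|A_i+\Delta_i\|_2\le a_i$ for all $i$ and $\sum_i\|\Delta_i\|_*/a_i\le\beta$ satisfies*
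$$
\mathbb E_P[\ell_f]\le\mathbb E_S[\ell_f]+C\left(\chi\lambda\beta\Big(\prod_ia_i\Big)\sqrt{\frac qn}\,\log n+M\sqrt{\frac{\log(2/\delta)}{n}}\right).
$$

The proof is in Appendix B. With $r_i=\|\Delta_i\|_{2,1}/a_i$, the theorem replaces the factor $(\sum_ir_i^{2/3})^{3/2}$ of Bartlett et al. (2017) and Graf et al. (2022) by $\sum_ir_i$, up to logarithmic factors. The new factor is never larger. When the $r_i$ are equal it is smaller by $\sqrt L$, however far the weights have moved.

## 4 A lower bound

In this section we show that both terms of $D$ are needed.

### 4.1 The setting and the bound

Take $\chi=M=1$ and $L_f=0$, with ReLU activations and no pooling. Every layer has $c\ge2$ channels and a centered $k\times k$ kernel, where $k\ge3$ is odd. The output is the last feature map. Thus $p=k^2c^2$ and $W=Lp$. Define
$$
B_0=\lambda\min\{\beta,1\}\,(1+\nu+\beta/L)^{L-1}.
$$

**Theorem 4.1 (Lower bound).** *For all such $k$ and $c$, and all $L,n\ge1$, $\nu\ge0$ and $\beta,\lambda>0$, there are an input size $d$, initial kernels of operator norm $1+\nu$, a $\lambda$-Lipschitz loss into $[0,1]$, and a distribution $P$ such that*
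$$
\mathbb E\sup_{f\in\mathcal F_{\beta,\nu}}\big(\mathbb E_P[\ell_f]-\mathbb E_S[\ell_f]\big)\gtrsim\min\Big\{1,\,B_0,\,\sqrt{D(B_0)/n}\Big\}.
$$

To compare this with (7), note that $B/B_0=\max\{1,\beta\}(1+\nu+\beta/L)$, and that $D(tB_0)\le t^2D(B_0)$ for $t\ge1$. So for bounded $\beta$ and $\nu$, the two bounds agree up to a constant, uniformly in $k,c,L,\lambda$ and $n$.

Now suppose $\beta>1$, $\lambda\ge1$, $\nu\le1$ and $L\ge2$.

- If $B_0\ge L$, then $1+\nu+\beta/L\le B_0$ and $\beta\le B_0^2$, so $B\le B_0^4$. Both $D(B)$ and $D(B_0)$ are of order $W\log B_0$, and the bounds again agree up to a constant.
- If $B_0<L$, then $(1+\beta/L)^{L-1}<L$. This forces $\beta<L$, and then $2^{\beta/2}<L$. So $\beta<2\log_2L$, and the bounds differ by a factor $O(\beta)$.

We do not close this last gap. Also, the construction uses vector outputs and a specially chosen loss, as Theorem 3.1 permits. It leaves open whether the margin loss with a scalar output admits a smaller bound.

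### 4.2 Proof of Theorem 4.1

We first turn separated outputs into a generalization gap.

**Lemma 4.2.** *Suppose that, on one input $x$, a class attains $Q\ge2$ outputs at pairwise distance at least $\zeta/\lambda$, where $0<\zeta\le1$. Then, for some $\lambda$-Lipschitz loss into $[0,1]$ and some $P$, the expected supremum of the gap is $\gtrsim\zeta\min\{1,\sqrt{(\log Q)/n}\}$.*

*Proof.* Let $N=\lfloor\log_2Q\rfloor$, and name $2^N$ of the outputs $v_\sigma$, for $\sigma\in\{0,1\}^N$. Choose distinct labels $y_0,\dots,y_N$. For $j\ge1$, let
$$
\ell(v,y_j)=\min\big\{\zeta,\ \lambda\,\mathrm{dist}(v,\{v_\sigma:\sigma_j=0\})\big\},
$$
and let the loss vanish at all other labels. Then $\ell(v_\sigma,y_j)=\zeta\sigma_j$.

Let $P$ give mass $1/2$ to $(x,y_0)$, and mass $1/(2N)$ to each $(x,y_j)$ with $j\ge1$. Let $X_j$ count the occurrences of $y_j$ in $S$. Choose $\sigma_j=1$ exactly when $X_j<\mathbb EX_j$. The expected gap of this choice is $\frac{\zeta N}{2n}\mathbb E|X_1-\mathbb EX_1|$.

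The binomial variable $X_1$ has variance $V\ge n/(4N)$ and fourth central moment at most $V+3V^2$. By Hölder's inequality,
$$
\mathbb E|X_1-\mathbb EX_1|\ge\frac{V^{3/2}}{(V+3V^2)^{1/2}}\ge\tfrac12\min\{V,\sqrt V\}.
$$
So the expected gap is at least $\frac\zeta{16}\min\{1,\sqrt{N/n}\}$. ∎

Next we build a network that copies its own weights to its output. Put $r=(k-1)/2$ and $c'=\lfloor c/2\rfloor$. Consider tuples $J=(J_1,\dots,J_L)$ of kernels in $\mathbb R^{r\times r\times c'\times c'}$. Let $|J_i|$ be the operator norm of convolution by $J_i$ on the infinite grid $\mathbb Z^2$. It bounds the norm of the zero-padded convolution on every finite grid.

Call a set $\mathcal J$ of tuples *admissible* if every $J\in\mathcal J$ has $\sum_i|J_i|\le1$, and there is one tuple $J^*\ge0$ with $\|J^*\|^2\le c'$ such that $J\ge-J^*$ entrywise for every $J\in\mathcal J$.

**Lemma 4.3.** *If $\mathcal J$ is admissible, there are initial kernels of operator norm $1+\nu$, an input $x$ with $\|x\|\le1$, and functions $f_J\in\mathcal F_{\beta,\nu}$ such that, for all $J,J'\in\mathcal J$,*
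$$
\lambda\|f_J(x)-f_{J'}(x)\|\ge\frac{B_0\|J-J'\|}{4\sqrt{c'}} .
$$

*Proof.* Take $d=k(c+L)$, and number rows and columns from $0$. Designate $c'$ source channels, numbered from $0$, and $c'$ other channels as targets. Let $A$ shift the source channels by $r$ columns and leave all other channels fixed. It is a $k\times k$ convolution of norm $1$.

Regard $J_i$ as a $k\times k$ kernel as follows. For $o\in\{0,\dots,r-1\}^2$, it adds $J_i(o,l,j)$ times source channel $l$, translated by $o$, to target channel $j$. With $\beta_0=\min\{\beta,1\}$, set
$$
A_i=(1+\nu)A,\qquad\Delta_i=\frac{\beta-\beta_0}{L}A+\beta_0\,\mathrm{op}(J_i),\qquad\alpha=1+\nu+\frac{\beta-\beta_0}{L}.
$$
Then $\sum_i\|\Delta_i\|_2\le\beta$.

Assign to each index $(i,o,l,j)$ the *site* in target channel $j$ at pixel $(lr,(i-1)r)+o$. Distinct indices have distinct sites. Let $x$ equal $J_i^*(o,l,j)/\sqrt{2c'}$ at that site, $1/\sqrt{2c'}$ at pixel $(lr,0)$ of source channel $l$, and zero elsewhere. Then $\|x\|\le1$.

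Just before layer $i$, source channel $l$ has one nonzero pixel. It lies at $(lr,(i-1)r)$ and has value $\alpha^{i-1}/\sqrt{2c'}$. So each layer multiplies the site $(i,o,l,j)$ by $\alpha$, and only layer $i$ adds to it. Since $\beta_0\le1\le\alpha$ and $J\ge-J^*$, all values remain nonnegative, and the ReLUs have no effect. The output at the site is
$$
\frac{\alpha^LJ_i^*(o,l,j)+\alpha^{L-1}\beta_0J_i(o,l,j)}{\sqrt{2c'}} .
$$
Finally, $1+\nu+\beta/L\le\alpha(1+1/L)$ gives $\lambda\beta_0\alpha^{L-1}\ge B_0/e$, and $e\sqrt2<4$. ∎

We also need a large supply of kernels. The next lemma is proved in Appendix C. Put $p'=(rc')^2$, and note that $p'\ge p/81$.

**Lemma 4.4.** *Let $\mathcal K\subset\mathbb R^{p'}$ be the set of kernels $K\in\mathbb R^{r\times r\times c'\times c'}$ with $|K|\le1$ whose entries have absolute value at most $1/(r\sqrt{c'})$. There is an absolute constant $\kappa>0$ such that $\mathrm{vol}(\mathcal K)\ge(\kappa/(r\sqrt{c'}))^{p'}$.*

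*Proof (of Theorem 4.1).* Put $\Gamma=1+B_0^2$. Then $D(B_0)=D_1+D_2$, where
$$
D_1=W\log(1+B_0^2/L),\qquad D_2=B_0^2\log(1+L/\Gamma).
$$
Suppose an admissible set has $Q\ge2$ members at pairwise distance $\gtrsim\sqrt{c'/\Gamma}$. By Lemma 4.3, we can apply Lemma 4.2 with $\zeta\gtrsim\min\{1,B_0\}$. It therefore suffices to find such a set with
$$
\min\{1,B_0^2\}\log Q\gtrsim\max\{D_1,D_2\}.
$$

*The term $D_1$.* Let $s=\min\{L,\lfloor\Gamma\rfloor\}$. Consider the tuples with $J_i\in\mathcal K/s$ for $i\le s$, and $J_i=0$ otherwise. They are admissible: let $J^*$ equal $1/(sr\sqrt{c'})$ throughout the first $s$ layers and zero elsewhere, so that $\|J^*\|^2=c'/s$.

Take a maximal subset with pairwise distances at least $R=\frac\kappa{10}\sqrt{c'/\Gamma}$. The balls of radius $R$ about its members cover all these tuples. In dimension $N=sp'$, each ball has volume at most $(5R/\sqrt N)^N$. By Lemma 4.4,
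$$
Q\ge\Big(\frac{\kappa}{sr\sqrt{c'}}\cdot\frac{\sqrt N}{5R}\Big)^N=(4\Gamma/s)^{sp'/2}\ge2 .
$$
Either $s=L$, or $\Gamma/2\le s\le\Gamma$. In both cases $\log Q\gtrsim W\log(1+\Gamma/L)$. If $B_0\ge1$, the last expression is at least $D_1$. If $B_0<1$, it is at least $p\log2$, while $D_1\le pB_0^2$. Hence $\min\{1,B_0^2\}\log Q\gtrsim D_1$.

*The term $D_2$.* If $L<16\Gamma$, then $D_2\le\min\{B_0^2\log17,\,L\}\lesssim D_1$, and the first set suffices. Otherwise, let $s=\lfloor\Gamma\rfloor$, and form $s$ disjoint groups of $g=\lfloor L/s\rfloor\ge16$ layers.

A word in $\{1,\dots,g\}^s$ selects one layer from each group. At each selected layer, let $J_i$ be $1/s$ times the $c'\times c'$ identity, placed at offset $0$. Let the other $J_i$ vanish. These tuples are admissible with $J^*=0$.

A Hamming ball of radius $s/2$ contains at most $2^sg^{s/2}$ words. Greedy selection thus gives $Q\ge(g/4)^{s/2}\ge2$ words at pairwise Hamming distance greater than $s/2$. Their tuples satisfy $\|J-J'\|^2\ge c'/s\ge c'/\Gamma$. Since $g/4\ge\sqrt g$ and $g^2\ge1+L/\Gamma$, we have $\log Q\gtrsim\Gamma\log(1+L/\Gamma)$. Hence $\min\{1,B_0^2\}\log Q\gtrsim D_2$.

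Using the larger of the two sets completes the proof. ∎

## A Proof of Lemma 2.4

We first treat orthogonal matrices. The proof combines a Gaussian change of variables with interpolation along rotations. The second device comes from the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986).

**Lemma A.1.** *Let $\Phi$ be as in Lemma 2.4. For orthogonal matrices $O,O'$ and real $t$,*
$$
\mathbb E\exp\big(t[\Phi(O\xi)-\Phi(O'\xi)]\big)\le\exp\Big(\frac{t^2}{2}\Big(\frac\pi2R\,\|O-O'\|_2\Big)^2\Big).
$$

*Proof.* We may assume the $h_j$ are distinct. Let $\Omega_j$ be the open set on which $j$ is the unique maximizer. These sets cover the space up to a null set, and $\nabla\Phi=h_j$ on $\Omega_j$. If $v\in\Omega_j$ and $v'\in\Omega_l$ with $j\ne l$, adding the two defining inequalities gives
$$
\langle v-v',h_j-h_l\rangle>0 .
$$

Let $Q$ be skew-symmetric. The translates $\Omega_j-Qh_j$ are pairwise disjoint. Indeed, $v-Qh_j=v'-Qh_l$ would make the inner product above equal to $\langle Q(h_j-h_l),h_j-h_l\rangle=0$. Writing $\varphi$ for the standard Gaussian density, we get
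$$
1\ge\sum_j\int_{\Omega_j}\varphi(v-Qh_j)\,dv=\mathbb E\exp\Big(\langle\xi,Q\nabla\Phi(\xi)\rangle-\tfrac12\|Q\nabla\Phi(\xi)\|^2\Big).
$$
Therefore, for every skew-symmetric $Q$,
$$
\mathbb E\exp\langle\xi,Q\nabla\Phi(\xi)\rangle\le\exp(R^2\|Q\|_2^2/2). \tag{8}
$$

For each $z\in[0,1]$, the vector $\xi_z=e^{zQ}\xi$ is standard Gaussian. By Fubini's theorem, almost surely $\xi_z\in\bigcup_j\Omega_j$ for almost every $z$. Since $\Phi$ is Lipschitz,
$$
\Phi(e^Q\xi)-\Phi(\xi)=\int_0^1\langle\xi_z,Q^\top\nabla\Phi(\xi_z)\rangle\,dz .
$$
Jensen's inequality, followed by (8) for $tQ^\top$, gives
$$
\mathbb E\exp\big(t[\Phi(e^Q\xi)-\Phi(\xi)]\big)\le\exp(t^2R^2\|Q\|_2^2/2). \tag{9}
$$

If $\|O-O'\|_2<2$, then $-1$ is not an eigenvalue of $OO'^\top$. Its decomposition into planar rotations gives $OO'^\top=e^Q$, where $Q$ is skew-symmetric and $\|Q\|_2<\pi$ is the largest rotation angle. Then $\|O-O'\|_2=2\sin(\|Q\|_2/2)\ge\frac2\pi\|Q\|_2$. Apply (9) to the Gaussian vector $O'\xi$.

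If $\|O-O'\|_2=2$, then $\Phi(O\xi)-\Phi(O'\xi)$ has mean zero and is $2R$-Lipschitz in $\xi$. Lemma 2.3(b) gives the claim. ∎

We now prove Lemma 2.4. For $U\in\mathcal U$, form the dilation of Halmos (1950),
$$
O_U=\begin{pmatrix}U^\top&(I-U^\top U)^{1/2}\\(I-UU^\top)^{1/2}&-U\end{pmatrix}.
$$
It is orthogonal, because $U^\top(I-UU^\top)^{1/2}=(I-U^\top U)^{1/2}U^\top$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|_2\le\|X-Y\|_2^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Treating the diagonal and off-diagonal blocks separately, we get, for $U,V\in\mathcal U$,
$$
\|O_U-O_V\|_2\le\|U-V\|_2+\sqrt{2\|U-V\|_2}\le2\sqrt{2\|U-V\|_2}.
$$

Let $\xi'$ be an independent standard Gaussian vector, and define
$$
X_U=\Phi\big(U^\top\xi+(I-U^\top U)^{1/2}\xi'\big).
$$
This is $\Phi$ applied to the first block of $O_U(\xi,\xi')$. Hence $\mathbb EX_U=\mathbb E\Phi(\xi)$. By Lemma A.1, applied to the function $(v,v')\mapsto\Phi(v)$, the process $X_U$ satisfies the hypothesis of Lemma 2.3(c) for the metric $5R\|U-V\|_2^{1/2}$. The volume bound then gives
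$$
\mathbb E\max_UX_U-\mathbb E\Phi(\xi)\lesssim R\int_0^{\sqrt{2\epsilon}}\sqrt{p\log(1+2\epsilon/z^2)}\,dz\lesssim R\sqrt{\epsilon p}.
$$
Finally, $\Phi$ is convex, so $\Phi(U^\top\xi)\le\mathbb E_{\xi'}X_U$. Thus $\mathbb E\max_U\Phi(U^\top\xi)\le\mathbb E\max_UX_U$. ∎

## B Proof of Theorem 3.2

Put $\rho_i=\chi a_1\cdots a_i$. Divide the input by $\chi$, and divide $A_i$ and $\Delta_i$ by $a_i$. Replace $\phi_i(v)$ by $\phi_i(\rho_iv)/\rho_i$, and $\ell(v,y)$ by $\ell(\rho_Lv,y)/M$. This reduces the theorem to the case $\chi=M=a_i=1$.

Fix the sample, and define $H_i$ as in Section 2.3. Each $H_i$ lies in the unit ball.

**Lemma B.1.** *For each layer $i$ there are maps $V_{i1},\dots,V_{iN_i}$ from the unit ball to the unit ball, independent of $\Delta$, with the following property. For every $\Delta_i$ and every $H$ with $\|H\|\le1$,*
$$
\Delta_iH=\sum_jw_jV_{ij}(H)\quad\text{for some }w_j\ge0\text{ with }\sum_jw_j\le2\|\Delta_i\|_* .
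$$
*Moreover, $\log(1+\sum_iN_i)\lesssim q$.*

*Proof.* For the operator norm, take a $\frac12$-cover of the unit ball of the layer's space of operators, by at most $5^p$ points of that ball. Use the maps $H\mapsto UH$, with $U$ in the cover. Successive approximation writes $\Delta_i=\|\Delta_i\|_2\sum_{t\ge0}2^{-t}U^{(t)}$ with every $U^{(t)}$ in the cover, which supplies the weights.

For the $(2,1)$-norm, let $E_{olj}$ be the convolution whose kernel has a single $1$, at $(o,l,j)$. Let $H^{(l)}$ be the part of $H$ in channel $l$, so that $\|E_{olj}H\|\le\|H^{(l)}\|$. Use the $2p_i$ maps $\pm E_{olj}H/\|H^{(l)}\|$, interpreted as $0$ when $H^{(l)}=0$. If $\Delta_i$ has kernel $J$, give weight $|J(o,l,j)|\,\|H^{(l)}\|$ to the map with the matching sign. By the Cauchy–Schwarz inequality in $l$, the weights sum to at most $\|J\|_{2,1}$. ∎

Fix $\epsilon>0$, put $s=6\beta/\epsilon^2$, and let $\Pi$ be the projection onto the unit ball. Each array $(z_{ij})$ of nonnegative integers determines a sequence
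$$
\tilde H_0=H_0,\qquad\tilde H_i=\Pi\,\phi_i\Big(A_i\tilde H_{i-1}+\frac1s\sum_jz_{ij}V_{ij}(\tilde H_{i-1})\Big).
$$
We claim that the points $\tilde H_L$ obtained from arrays with $\sum z_{ij}\le6s\beta$ form an $\epsilon$-cover of the possible values of $H_L$.

Given $\Delta$, draw an array one layer at a time. At layer $i$, apply Lemma B.1 to $\Delta_i\tilde H_{i-1}$. Conditionally on the earlier layers, choose independent $z_{ij}\in\{\lfloor sw_j\rfloor,\lceil sw_j\rceil\}$ with means $sw_j$. Their variances are at most $sw_j$. The argument of $\phi_i$ then has conditional mean $(A_i+\Delta_i)\tilde H_{i-1}$ and total conditional variance at most $2\|\Delta_i\|_*/s$.

The maps $\Pi\circ\phi_i$ and $A_i+\Delta_i$ are $1$-Lipschitz, and $\Pi H_i=H_i$. The bias–variance decomposition therefore gives
$$
\mathbb E\|\tilde H_i-H_i\|^2\le\mathbb E\|\tilde H_{i-1}-H_{i-1}\|^2+\frac{2\|\Delta_i\|_*}{s}.
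$$
Thus $\mathbb E\|\tilde H_L-H_L\|^2\le2\beta/s=\epsilon^2/3$. Also, $\mathbb E\sum z_{ij}\le2s\beta$. By Markov's inequality, with probability at least $1/3$ we have both $\|\tilde H_L-H_L\|\le\epsilon$ and $\sum z_{ij}\le6s\beta$. This proves the claim.

There are at most $(1+\sum_iN_i)^{6s\beta}$ such arrays, and $6s\beta=36\beta^2/\epsilon^2$. So the empirical $L_2$ covering numbers of the loss class satisfy $\log\mathcal N(\epsilon)\lesssim\lambda^2\beta^2q/\epsilon^2$. The truncated entropy integral for $[0,1]$-valued classes (Bartlett et al., 2017, Lemma A.5) bounds the Rademacher average on the sample by
$$
\frac4n+\frac{12}{\sqrt n}\int_{1/n}^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\lesssim\frac1n+\lambda\beta\sqrt{\frac qn}\,\log n .
$$
Lemma 2.2(a) completes the proof. ∎

## C Proof of Lemma 4.4

For one channel, volume estimates of this kind go back to Kashin (1980). We use the Gaussian-measure method of Gluskin (1989).

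Let $\hat K(\omega)=\sum_oK(o,\cdot,\cdot)e^{\mathrm i\langle o,\omega\rangle}$. By Plancherel's theorem, $|K|=\sup_\omega\|\hat K(\omega)\|_2$. Apply Bernstein's inequality to the trigonometric polynomials $u^*\hat K(\omega)v$, for unit vectors $u$ and $v$. It shows that each partial derivative of $\hat K$ has operator norm at most $r|K|$.

Let $\Omega$ be the uniform $13r\times13r$ grid on the torus. Every $\omega$ is within $\pi/(13r)$ of a grid point in each coordinate. Since $2\pi/13<1/2$,
$$
|K|\le2\max_{\omega\in\Omega}\|\hat K(\omega)\|_2 .
$$

Now let $K$ have independent standard Gaussian entries. The real and imaginary parts of $\hat K(\omega)$ are each $c'\times c'$ matrices of i.i.d. centered Gaussians with variance at most $r^2$. Each has expected operator norm at most $2r\sqrt{c'}$ (Vershynin, 2018, Theorem 7.3.1). By Markov's inequality, each of the $169r^2$ events
$$
\{\|\hat K(\omega)\|_2\le8r\sqrt{c'}\},\qquad\omega\in\Omega,
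$$
has probability at least $1/2$. So does each of the $p'$ events that a given entry of $K$ lies in $[-1,1]$.

All these events are closed, convex and symmetric about the origin. The Gaussian correlation inequality (Royen, 2014) says that the intersection of such sets has probability at least the product of their probabilities. Here that product is at least $2^{-170p'}$. The Gaussian density is at most $1$, so the intersection has volume at least $2^{-170p'}$.

Dividing the intersection by $16r\sqrt{c'}$ places it inside $\mathcal K$. The lemma follows with $\kappa=2^{-174}$. ∎
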